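# A short proof of global convergence for Riemannian line search methods with a Zhang–Hager-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of Oviedo's global convergence theorem for non-monotone line search methods on Riemannian manifolds. The hypotheses are unchanged: the directions satisfy the two Zhang–Hager conditions and, on the initial level set, the objective is bounded below and its pullbacks have derivatives that are uniformly Lipschitz at the origin. The conclusion is that the whole sequence of gradient norms tends to zero. We write the acceptance test as a function of the length of the step, and a sign check on the derivative of this function replaces the usual lower bound on the step-sizes. Under the same hypotheses, the proof bounds the number of iterations with a large gradient. It also allows the Lipschitz hypothesis to be weakened to equicontinuity, under which the step-sizes may tend to zero.

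**Keywords** Non-monotone line search · backtracking · global convergence · retraction · Riemannian manifolds.

**Mathematics Subject Classification (2010)** 65K05 · 90C30.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M}F(x),\tag{1}$$

where $\mathcal M$ is a finite-dimensional Riemannian manifold and $F:\mathcal M\to\mathbb R$ is continuously differentiable. Eigenvalue computation and joint diagonalization are standard examples, see [1].

A line search method for (1) moves along a descent direction and shortens the step until a decrease test is passed. The Armijo test [2] compares the new objective value with the current one. Non-monotone tests use a more generous reference value: a maximum of recent values in the work of Grippo et al. [6], and a weighted average of past values in that of Zhang and Hager [13]. A general theory of such rules appears in [12].

In [10], Oviedo carried the Zhang–Hager analysis over to Riemannian manifolds and proved that the gradient norms tend to zero. His proof, like the one in [13], rests on a lower bound for the step-sizes. Because his Lipschitz hypothesis covers only short tangent vectors, the proof makes two passes. The first uses the decrease of the reference values to show that the last rejected trial step is eventually short, then expands $F$ along that step and solves for the step-size. The second returns to the reference values with the resulting bound.

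Related analyses mostly follow one of two routes. Complexity results, such as those of Boumal et al. [3] and of Grapiglia and Sachs [5], pass from a quadratic upper bound on the objective to a step-size bound. Results on accumulation points [1,4,7] extract a subsequence and examine the rejected trials when the step-sizes vanish along it. More recently, Qian et al. [11] proved convergence of the iterates under the Kurdyka–Łojasiewicz property, and Kanzow and Lehmann [8] treated nonsmooth objectives. The manifold results in these two papers concern embedded submanifolds and accumulation points, whereas the iterates in Oviedo's theorem need not accumulate anywhere.

In this work, we prove Oviedo's theorem in one pass. The lengths of the accepted steps tend to zero. On the other hand, wherever the gradient norm is at least $\varepsilon$, backtracking stops above a length that depends only on $\varepsilon$. Hence there are only finitely many such iterations. The proof uses no quadratic upper bound, uniform step-size bound, subsequence or case distinction.

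The ingredients have precedents. Our Lemma 1 is the decrease property of the reference values, which goes back to [13]; we reprove it in the convex-combination form of De Marchi [4, Lemmas 4.2–4.3] and Qian et al. [11, Lemma 2.3]. That short steps are accepted is the basic fact about backtracking [2]; see [8, Proposition 3.2] for a close Riemannian statement. Working with normalized directions and a modulus of continuity is classical for monotone methods in $\mathbb R^n$ [9, Chapter 14]. Our contribution is to arrange these ideas so that the main lemma of [10], its Lemma 3, and the second pass are no longer needed.

The paper is organized in the following way. Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the whole proof. Section 5 draws two further results from it, and Section 6 concludes.

## 2 Notation from Riemannian geometry

Each tangent space $T_x\mathcal M$ carries an inner product $\langle\cdot,\cdot\rangle$ and a norm $\|\cdot\|$; we omit the base point from the notation. The Riemannian gradient $\nabla_{\mathcal M}F(x)$ is the tangent vector that represents the differential of $F$ at $x$.

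**Definition 1 ([1])** A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0_x)=x$ and $DR_x(0_x)=\mathrm{id}_{T_x\mathcal M}$.

The *pullback* $\hat F_x=F\circ R_x$ is a continuously differentiable function on the Euclidean space $T_x\mathcal M$. We identify its derivative $D\hat F_x(\xi)$ with a vector of that space. By Definition 1 and the chain rule,

$$\hat F_x(0_x)=F(x),\qquad D\hat F_x(0_x)=\nabla_{\mathcal M}F(x).\tag{2}$$

## 3 The Riemannian line search method

Write $g_k=\nabla_{\mathcal M}F(x_k)$. The search directions $z_k\in T_{x_k}\mathcal M$ must satisfy the *Direction Assumption* of [10,13]: there are constants $c_1,c_2>0$ such that, for all $k$,

$$\langle g_k,z_k\rangle\le-c_1\|g_k\|^2,\qquad \|z_k\|\le c_2\|g_k\|.\tag{3}$$

Given a reference value $C_k$, a step-size $\alpha$ is accepted when

$$F(R_{x_k}(\alpha z_k))\le C_k+\rho_1\alpha\langle g_k,z_k\rangle-\rho_2\alpha^2\|z_k\|^2.\tag{4}$$

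**Algorithm 1** (Oviedo [10]).

*Require:* $x_0\in\mathcal M$, $0<\alpha_m\le\alpha_M<\infty$, $\eta\in[0,1)$, $\rho_1,\rho_2,\delta\in(0,1)$, $Q_0=1$, $C_0=F(x_0)$.

For $k=0,1,\dots$, as long as $g_k\ne0$:

1. Choose $z_k$ satisfying (3), and a first trial $\alpha\in[\alpha_m,\alpha_M]$.
2. While (4) fails, replace $\alpha$ by $\delta\alpha$.
3. Set $\alpha_k=\alpha$ and $x_{k+1}=R_{x_k}(\alpha_kz_k)$.
4. Set $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+F(x_{k+1}))/Q_{k+1}$.

## 4 Global convergence

We work under exactly the hypotheses of [10].

**Assumption 1.**

1. $F$ is bounded below on $\mathcal L=\{x\in\mathcal M:F(x)\le F(x_0)\}$.
2. There are $\kappa,L>0$ such that, for all $x\in\mathcal L$ and all $\xi\in T_x\mathcal M$ with $\|\xi\|\le\kappa$,

$$\|D\hat F_x(\xi)-D\hat F_x(0_x)\|\le L\|\xi\|.\tag{5}$$

We call $\alpha\|z_k\|$ the *length* of the trial $\alpha$, and we write $t_k=\alpha_k\|z_k\|$ for the accepted length.

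**Lemma 1** *Suppose that part 1 of Assumption 1 holds and that Algorithm 1 does not stop. Then $F(x_k)\le C_k\le F(x_0)$ for all $k$, and $t_k\to0$.*

*Proof* By induction, $1\le Q_k\le(1-\eta)^{-1}$. So $C_{k+1}$ is a convex combination of $C_k$ and $F(x_{k+1})$ in which the latter has weight $1/Q_{k+1}\ge1-\eta$. Since $F(x_{k+1})\le C_k-\rho_2t_k^2$ by (3) and (4), we get

$$F(x_{k+1})\le C_{k+1}\le C_k-(1-\eta)\rho_2t_k^2.\tag{6}$$

With $C_0=F(x_0)$, this gives the first claim. In particular $x_k\in\mathcal L$, so the decreasing sequence $\{C_k\}$ is bounded below, and (6) forces $t_k\to0$. ∎

We can now prove the main theorem of [10].

**Theorem 1** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 1 with directions satisfying (3). Then*

$$\lim_{k\to\infty}\|\nabla_{\mathcal M}F(x_k)\|=0.$$

*Proof* Given $\varepsilon>0$, fix $r>0$ so small that

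$$r\le\kappa,\qquad r\le\alpha_mc_1\varepsilon,\qquad (L+2\rho_2)\,r\le(1-\rho_1)\,c_1\varepsilon/c_2.\tag{7}$$

Consider any $k$ with $\|g_k\|\ge\varepsilon$. By (3) and the Cauchy–Schwarz inequality, $\|z_k\|\ge c_1\varepsilon$. By (3) again, the unit vector $u=z_k/\|z_k\|$ satisfies $\langle g_k,u\rangle\le-c_1\varepsilon/c_2$. For a trial of length $t$, the test (4) reads

$$\varphi(t):=\hat F_{x_k}(tu)-\rho_1t\langle g_k,u\rangle+\rho_2t^2\le C_k.$$

By Lemma 1, $\varphi(0)=F(x_k)\le C_k$ and $x_k\in\mathcal L$. For $0\le t\le r$, the relations (2), (5) and (7) give

$$\varphi'(t)=\langle D\hat F_{x_k}(tu)-g_k,u\rangle+2\rho_2t+(1-\rho_1)\langle g_k,u\rangle\le(L+2\rho_2)r-(1-\rho_1)\frac{c_1\varepsilon}{c_2}\le0.\tag{8}$$

Hence every length in $[0,r]$ passes the test. The backtracking starts from a length at least $\alpha_mc_1\varepsilon\ge r$, and it multiplies by $\delta$ only lengths that exceed $r$. Therefore

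$$\|g_k\|\ge\varepsilon\quad\Longrightarrow\quad t_k\ge\delta r.\tag{9}$$

Since $t_k\to0$, only finitely many $k$ satisfy $\|g_k\|\ge\varepsilon$. ∎

**Remark 1** The same argument shows that step 2 always terminates. Indeed, the inequalities $F(x_k)\le C_k\le F(x_0)$ use only the iterations already completed. Taking $\varepsilon=\|g_k\|>0$ in (8) then shows that all sufficiently short trials are accepted.

## 5 Two consequences of the proof

Nothing in this section is needed for Theorem 1. The implication (9) holds from the first iteration on, so it yields an explicit count, of the order $\varepsilon^{-2}$ familiar from [3,5].

**Corollary 1** *Under the hypotheses of Theorem 1, put*

$$F_*=\inf_{\mathcal L}F,\qquad a=\min\left\{\alpha_mc_1,\ \frac{(1-\rho_1)c_1}{(L+2\rho_2)c_2}\right\}.$$

*Then, for every $\varepsilon>0$,*

$$\#\{k:\|g_k\|\ge\varepsilon\}\le\frac{F(x_0)-F_*}{(1-\eta)\rho_2\,\delta^2\min\{\kappa,a\varepsilon\}^2}.$$

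*Proof* The number $r=\min\{\kappa,a\varepsilon\}$ satisfies (7). By (6) and (9), each iteration being counted lowers the reference value by at least $(1-\eta)\rho_2\delta^2r^2$. The reference values decrease and remain in $[F_*,F(x_0)]$. ∎

The Lipschitz condition entered only through the sign check (8), where less is enough. Define

$$\omega(r)=\sup\{\|D\hat F_x(\xi)-D\hat F_x(0_x)\|:\ x\in\mathcal L,\ \xi\in T_x\mathcal M,\ \|\xi\|\le r\}.$$

**Theorem 2** *Theorem 1 and Remark 1 remain true if part 2 of Assumption 1 is replaced by the condition $\omega(r)\to0$ as $r\downarrow0$. If $\mathcal L$ is compact, then this condition and part 1 of Assumption 1 hold automatically.*

*Proof* Lemma 1 is unaffected. In place of (7), choose $r>0$ such that

$$r\le\alpha_mc_1\varepsilon,\qquad \omega(r)+2\rho_2r\le(1-\rho_1)c_1\varepsilon/c_2.$$

Then (8) holds with $\omega(r)$ in place of $Lr$, and the rest of the argument is unchanged.

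Now let $\mathcal L$ be compact, so that $F$ is bounded below on it. The function $h(x,\xi)=\|D\hat F_x(\xi)-D\hat F_x(0_x)\|$ is continuous on $T\mathcal M$, because $F\circ R$ is continuously differentiable. For $\sigma>0$, the set

$$\{(x,\xi):x\in\mathcal L,\ \|\xi\|\le1,\ h(x,\xi)\ge\sigma\}$$

is compact and contains no zero vector. For small $r$ it therefore contains no vector of norm at most $r$, which gives $\omega(r)\le\sigma$. ∎

The next example shows that the argument does not rely implicitly on a positive lower bound for the step-sizes, since it applies where no such bound exists.

**Example 1** Let $\mathcal M=\mathbb R$, $R_x(\xi)=x+\xi$, $F(x)=\frac23|x|^{3/2}$ and $z_k=-g_k$. Take $\eta=0$, $\alpha_m=\alpha_M=1$, $\delta=\frac12$ and $x_0=\pi$. The level set is compact, and $|g_k|=|x_k|^{1/2}$.

We have $(x_{k+1}-x_k)^2=\alpha_k^2|x_k|$ with $\alpha_k$ rational, so $x_k$ is algebraic whenever $x_{k+1}$ is. As $\pi$ is transcendental, no iterate is zero and the sequence is infinite. Theorem 2 gives $g_k\to0$.

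Since $C_k=F(x_k)$ and $F\ge0$, the test (4) implies $\rho_1\alpha_k|x_k|\le\frac23|x_k|^{3/2}$. Thus $\alpha_k\le2|g_k|/(3\rho_1)$, and $\alpha_k\to0$.

## 6 Concluding remarks

We have proved Oviedo's theorem, under its original hypotheses, from two inequalities. Inequality (6) contains everything that is needed about the averaging rule, and inequality (8) is the only place where the Lipschitz hypothesis is used. Under those hypotheses, the same two inequalities show that at most $O(\varepsilon^{-2})$ iterations have gradient norm at least $\varepsilon$, as $\varepsilon\downarrow0$. When the initial level set is compact and the Direction Assumption holds, the argument gives convergence of the gradient norms to zero for every continuously differentiable objective.
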